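# MINIMAX RATES FOR THE MARGINAL WASSERSTEIN LOSS UNDER RANDOM MASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marginal Optimal Transport scores a model of incomplete data by the cost $W_p^p$ between observed marginals, averaged over missingness patterns. We determine how small this loss can be made when nothing is assumed about the data law on $[0,1]^d$. Suppose each of $n\ge d$ rows reveals $k$ uniformly random coordinates, with $k\ge2$ fixed. We find the minimax risk up to constants when $k\notin\{2p,4p\}$, and up to one logarithm at these two values. For $n\le d^{2k-1}$, the risk is of order $(d/n)^{1/4}$ if $k<4p$ and $(d\log(en/d)/n)^{p/k}$ if $k>4p$. In this range the critical dimension doubles from its classical value $2p$. The upper bounds hold for all masks that are independent of the data and reveal at most $k$ coordinates. Thus $n\gg d$ rows suffice, even when almost every pattern is absent from the sample. In contrast, minimising the empirical pattern-wise loss can have constant error whenever $d\ll n\ll d^k$.

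## 1 INTRODUCTION

An incomplete row is a sample from a marginal of the data law, provided its mask is independent of its values. Marginal Optimal Transport (MOT; Anonymous, 2026) builds an imputation method on this observation. It fits a joint law by minimising an average of Wasserstein costs, one for each pattern. That paper states an $n^{-1/2}$ bound on this loss for finite-dimensional Lipschitz models, assuming that the patterns are the maximal cliques of a chordal graph on which the data are Markov.

These assumptions exclude strongly heterogeneous masks. A chordal graph on $d$ vertices has at most $d$ maximal cliques, whereas a survey that asks each respondent $k$ random questions produces $\binom dk$ patterns. The joint law is then unidentified in general, but the loss still measures how well a model reproduces a future incomplete row. We ask for the best guarantee on this loss without a parametric model or a graph.

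There are three difficulties. (1) Most patterns may never occur in the sample, so their marginals cannot be estimated separately. (2) The only link between patterns is that their marginals come from one joint law. A lower bound must respect this constraint. (3) Transport costs involve all spatial scales, so the dependence on resolution must be found exactly.

We address all three. (1) We construct an estimator that pools patterns. For masks of bounded size, consistency is possible exactly when the expected number of distinct observed *coordinates* is $o(n)$. (2) For $q$-valued features and uniform masks of fixed size $k$, we prove that the minimax risk in pattern-averaged total variation is of order
$$\min\Big\{1,\ \Big(\frac{d^kq^k}{n}\Big)^{1/2},\ \Big(\frac{d\,q^k\log q}{n}\Big)^{1/4}\Big\}$$
for all $n$, $d$ and $q$. The lower bound, which includes the logarithm, is the main construction of the paper. (3) We deduce the minimax Wasserstein rates for these masks, up to a logarithm at $k\in\{2p,4p\}$. We also show that the empirical pattern-wise objective can fail, and that a polynomial-time method estimates the marginals under uniform masks once $n\gg d\log d$.

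## 2 RELATED WORK

### 2.1 Optimal Transport

For complete samples on $[0,1]^k$, the minimax rate in $W_p^p$ is $n^{-\min(1/2,\,p/k)}$ when $k\ne2p$ (Fournier & Guillin, 2015; Singh & Póczos, 2018). Applied to each pattern separately, this result needs $n\gg d^k$. We use the dyadic coupling from this literature (Weed & Bach, 2019), with a different estimator at each scale.

### 2.2 Distribution Learning

The closest results concern matrix completion under the max-norm (Cai & Zhou, 2016) and its extension to tensors (Ghadermarzy et al., 2019). For tensors of fixed order and side $d$ in the convex hull of rank-one sign tensors, they give root-mean-square error $O((d/n)^{1/4})$, with nearly matching lower bounds over norm balls. Moment tensors of binary data lie in this hull. **For a fixed alphabet, our upper bound $(d/n)^{1/4}$ is therefore essentially theirs.** We add the sharp dependence on a growing alphabet, which decides the Wasserstein rate. We also prove a matching lower bound within the marginals of probability laws, where a row reveals a whole $k$-tuple.

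Our upper bound combines the minimum-distance method of Yatracos (1985) with Maurey's sampling argument, which Blum et al. (2013) used in a similar way to cover databases. Our lower bound uses the Gaussian argmax rounding of Frieze & Jerrum (1997) and an information argument in the spirit of Assouad's lemma. Our spectral estimator follows the scheme of learning a subspace from second moments and then estimating higher moments inside it (Li et al., 2015).

### 2.3 Missing Value Imputation

Muzellec et al. (2020) impute by transport between completed batches. The loss studied here is that of Anonymous (2026), and none of our proofs relies on that paper's results. Kargas et al. (2018) recover a discrete joint law from three-way marginals under a rank condition. We impose no rank condition and estimate only the observable marginals. Kremling et al. (2026) treat the joint law under missingness at random, with an error bound that depends on the number of patterns.

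## 3 LIMITS OF MARGINAL OPTIMAL TRANSPORT

Let $X_1,\dots,X_n$ be i.i.d. with law $P$. Let $\Lambda_1,\dots,\Lambda_n\subseteq[d]$ be i.i.d. masks with law $\pi$, independent of the $X_t$ (MCAR). We observe the pairs $(\Lambda_t,X_{t,\Lambda_t})$. Write $P_\Lambda$ for the marginal of $P$ on $\Lambda$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $k$ and $p$.

### 3.1 Marginal Losses

**Definition 1 (Losses and Risks).** For laws on $[0,1]^d$ and $p\ge1$, and for laws on $[q]^d$ with $q\ge2$, respectively, set
$$\mathrm{MW}_p(P,Q)=\mathbb E_{\Lambda\sim\pi}W_p^p(P_\Lambda,Q_\Lambda),\qquad \mathrm{MT}(P,Q)=\mathbb E_{\Lambda\sim\pi}\mathrm{TV}(P_\Lambda,Q_\Lambda).$$
The ground metric is $\ell_\infty$, and an empty mask contributes zero. The minimax risks over all laws $P$ are
$$\mathcal R_p=\inf_{\hat Q}\sup_P\mathbb E\,\mathrm{MW}_p(P,\hat Q),\qquad \mathcal R^{\rm cat}_q=\inf_{\hat Q}\sup_P\mathbb E\,\mathrm{MT}(P,\hat Q).$$

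**Assumption 1 (Bounded Masks).** The law $\pi$ is supported on at most $K$ masks, each of size at most $k$.

One may always take $K=(d+1)^k$. By *uniform masks* we mean that $\pi$ is uniform on the $k$-subsets of $[d]$, with $2\le k\le d$ and $K=\binom dk$. Euclidean costs for numerical data and Hamming costs for categorical data change the two losses only by factors depending on $k$ and $p$.

### 3.2 Minimax Rates

Define
$$\tau(q)=\min\Big\{1,\ \Big(\frac{Kq^k}{n}\Big)^{1/2},\ \Big(\frac{d\,q^k\log q}{n}\Big)^{1/4}\Big\}.\tag{1}$$
The second term comes from estimating patterns separately. The third comes from pooling them.

**Theorem 1 (Categorical Minimax Rate).** *Under Assumption 1, $\mathcal R_q^{\rm cat}\le C\tau(q)$ for an absolute constant $C$. For uniform masks, $\mathcal R_q^{\rm cat}\ge c_k\tau(q)$ for all $n\ge1$, $d\ge k$ and $q\ge2$, where $c_k>0$ depends only on $k$.*

**Theorem 2 (Wasserstein Minimax Rate).** *Under Assumption 1,*
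$$\mathcal R_p\lesssim\sum_{j\ge1}2^{-jp}\,\tau(2^j).\tag{2}$$
*For uniform masks and $n\ge d$, put $\ell_1=\min\{d^{k-1},\log(en/d^{2k-1})\}$, $\ell_2=\min\{d^{k-1},\log(en/d)\}$, and*
$$r_n=\begin{cases}(d/n)^{1/4},&k<4p,\ n\le d^{2k-1},\\[2pt] (d^k/n)^{1/2},&k\le2p,\ n>d^{2k-1},\\[2pt] \Big(\dfrac{\ell_1}{d^{k-1}}\Big)^{1/2}\Big(\dfrac{d^{2k-1}}{n\ell_1}\Big)^{p/k},&2p<k<4p,\ n>d^{2k-1},\\[6pt] (d\,\ell_2/n)^{p/k},&k\ge4p.\end{cases}\tag{3}$$
*Then $\mathcal R_p\asymp r_n$, except possibly when $k=4p$, or when $k=2p$ and $n>d^{2k-1}$. In those cases $r_n\lesssim\mathcal R_p\lesssim r_n\log(en/d)$.*

Both lower bounds also hold for estimators that return a separate law for each mask, with no joint law behind them. All proofs are in Appendix B.

The upper constant in Theorem 1 does not depend on $k$, so the theorem also applies when a fixed fraction of entries is missing.

**Corollary 1 (Constant Missing Rate).** *Fix $q\ge2$, $\theta\in(0,1)$ and $\eta>0$. Suppose each coordinate is observed independently with probability $\theta$, and let $d\to\infty$. Then $\mathcal R_q^{\rm cat}\to0$ if $n\ge q^{(\theta+\eta)d}$, and $\mathcal R_q^{\rm cat}\to1$ if $n\le q^{(\theta-\eta)d}$.*

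This is the same exponent as for a single fixed pattern of size $\theta d$.

### 3.3 Coordinate Coverage

Let $\pi_i=\mathbb P(i\in\Lambda)$ and $d_{\rm eff}=\sum_i\min\{1,n\pi_i\}$. Up to an absolute factor, $d_{\rm eff}$ is the expected number of distinct coordinates seen in the sample.

**Corollary 2 (Criterion for Consistency).** *Fix $k$ and $p$. Let $d$ and $\pi$ vary arbitrarily with $n$, with $\pi$ known and all masks of size at most $k$. Then $\mathcal R_p\to0$ if and only if $d_{\rm eff}/n\to0$.*

Neither the number of patterns nor the smallest pattern probability enters this criterion.

### 3.4 Pattern-Wise Degeneracy

Let $n_\Lambda$ be the number of rows with mask $\Lambda$, and let $\hat P_\Lambda$ be their empirical law. The direct empirical version of the loss is
$$\widehat{\mathrm{MW}}_p(Q)=\sum_{\Lambda:\,n_\Lambda>0}\frac{n_\Lambda}{n}W_p^p(Q_\Lambda,\hat P_\Lambda).$$

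**Proposition 1 (Failure of the Empirical Objective).** *Take uniform masks with $k$ fixed, $n/d\to\infty$ and $n/d^k\to0$. Let $P$ be uniform on $\{0,1\}^d$. If $\hat Q$ minimises $\widehat{\mathrm{MW}}_p$ over any class containing the point mass at $(\frac12,\dots,\frac12)$, then $\liminf\mathbb E\,\mathrm{MW}_p(P,\hat Q)\ge(4p)^{-p}$.*

The class may contain $P$, and $\mathcal R_p\to0$ in this regime. The proposition concerns the objective as written. It does not cover the heuristic merging of rare patterns used in the MOT implementation.

### 3.5 Pooled Estimator

The remedy is to average over patterns before maximising over tests, and to limit the family of tests. A *test* $A$ assigns a set $A_\Lambda\subseteq[q]^\Lambda$ to each mask. For a family $\mathcal A_q$ of tests and categorical data, define
$$\Delta_q(Q)=\max_{A\in\mathcal A_q}\Big|\frac1n\sum_{t=1}^n\big(Q_{\Lambda_t}(A_{\Lambda_t})-\mathbf 1\{X_{t,\Lambda_t}\in A_{\Lambda_t}\}\big)\Big|.$$

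**Lemma 1 (Uniform Estimation of the Loss).** *There is a family $\mathcal A_q$, depending only on $(n,d,k,K,q)$, and an absolute constant $C$ with the following property. Under Assumption 1 and for every $P$, the variable $\xi_q=\sup_Q|\Delta_q(Q)-\mathrm{MT}(P,Q)|$ satisfies $\mathbb E\xi_q\le C\tau(q)$.*

Let $Q^{(q)}$ denote the law obtained from $Q$ by quantising each coordinate into $q$ equal intervals.

> **Algorithm 1 (Pooled estimator).** Set $J=\lceil\log_2(2n)\rceil$. For $q=2,4,\dots,2^J$, quantise the data and form $\Delta_q$. Among laws on the midpoints of the finest cells, return a minimiser of $\sum_q q^{-p}\Delta_q(Q^{(q)})$.

Algorithm 1 attains (2) without knowing $\pi$, but takes exponential time.

### 3.6 Spectral Estimator

For noisy completion of general third-order tensors, there is evidence that efficient methods need about $d^{3/2}$ observations (Barak & Moitra, 2016). Estimating marginals to constant accuracy meets no such barrier.

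**Theorem 3 (Polynomial-Time Pooling).** *Take uniform masks, data in $[q]^d$, and $d\log(dq)\le n\le d^{k+1}$. In time polynomial in $n$ and $(dq)^k$, one can compute probability tables $\hat Q_\Lambda$, not necessarily the marginals of one law, such that for every $P$,*
$$\mathbb E\,\mathbb E_\Lambda\mathrm{TV}(P_\Lambda,\hat Q_\Lambda)\lesssim q^{k/2}\Big[\Big(\frac{d\log(dq)}n\Big)^{1/4}+n^{-1/(2k+2)}\Big].$$

For fixed $q$ and $n\le d^{(k+1)/(k-1)}$, this is within a factor $O((\log d)^{1/4})$ of Theorem 1. For numerical data, quantising at a slowly growing $q$ gives vanishing Wasserstein loss when $d\log d\ll n\le d^{k+1}$. For larger $n$, pattern-wise frequencies suffice.

## 4 COMPARISON OF RATES

Table 1 specialises Theorem 2 to $p=1$. The pattern-wise bound is trivial until $n$ reaches $d^k$, while the minimax risk starts to decrease at $n=d$.

| Mask size | Standard pattern-wise bound | Minimax risk |
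|---|---|---|
| $k=2$ | $(d^2/n)^{1/2}$, up to a logarithm | $(d/n)^{1/4}$ |
| $k=3$ | $(d^3/n)^{1/3}$ | $(d/n)^{1/4}$ |
| $k=4$ | $(d^4/n)^{1/4}$ | between $(d\ell/n)^{1/4}$ and $\ell\,(d\ell/n)^{1/4}$ |
| $k\ge5$ | $(d^k/n)^{1/k}$ | $(d\ell/n)^{1/k}$ |

Table 1: Orders of the $\mathrm{MW}_1$ risk for uniform masks and $d\le n\le d^{2k-1}$, with $\ell=\log(en/d)$.

## 5 CONCLUSION

For MCAR masks of bounded size, the marginal Wasserstein loss can be driven to zero from $n\gg d$ rows, with no Markov or parametric assumption. For uniform masks, our lower bounds show that the pooled estimator is optimal up to constants away from $k\in\{2p,4p\}$. The exact logarithms at these two values remain open. So does the question of whether an efficient estimator can attain the optimal dependence on $q$.

## A PRELIMINARY

We use four standard facts.

**(F1) Finite maxima.** For $N$ functions with values in $[-1,1]$ and $n$ i.i.d. observations, the expected largest absolute deviation of an empirical mean from its expectation is at most $\sqrt{2\log(2N)/n}$.

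**(F2) Gaussian noise.** Let $H,H'$ be standard Gaussian vectors in $\mathbb R^\nu$ whose coordinate pairs are independent and jointly Gaussian with correlation $\rho\in[-1,1]$. For square-integrable $F$, the Hermite expansion gives $\mathbb EF(H)F(H')=\sum_{m\ge0}c_m\rho^m$, with $c_m\ge0$ and $\sum_m c_m=\mathbb EF^2$. For $\rho\ge0$, Nelson's hypercontractive inequality bounds this quantity by $\|F\|_{1+\rho}^2$ (O'Donnell, 2014, Chapter 11). Also, $\mathbb E\max_iH_i\ge c\sqrt{\log\nu}$ for an absolute $c>0$.

**(F3) Information.** For any fixed law $\mu$, $I(g;Y)\le\mathbb E_g\mathrm{KL}(\mathrm{Law}(Y\mid g)\,\|\,\mu)$. If $g$ has independent entries $g_e$, then $\sum_eI(g_e;Y)\le I(g;Y)$. Finally, $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$.

**(F4) Matrix Bernstein.** Let $Y_t$ be independent centred symmetric $D\times D$ matrices with $\|Y_t\|\le B$, and let $v=\|\sum_t\mathbb EY_t^2\|$. Then $\mathbb E\|\sum_t Y_t\|\le\sqrt{2v\log(2D)}+\frac B3\log(2D)$ (Tropp, 2015, Theorem 6.1.1).

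## B PROOFS

### B.1 Proof of Lemma 1 and the Upper Bound in Theorem 1

*Proof.* Write $\tilde Q(A)=\mathbb E_\Lambda Q_\Lambda(A_\Lambda)$. Then $\mathrm{MT}(P,Q)$ is the maximum of $|\tilde P(A)-\tilde Q(A)|$ over all tests. Let $\bar\Delta(Q)\le\mathrm{MT}(P,Q)$ be the maximum over $\mathcal A_q$ only. We always have $\xi_q\le1$, so it suffices to attain the other two terms of (1).

**(i) Sampling error.** For $y\in[q]^d$, put $f_{A,y}(\Lambda,a)=\mathbf 1\{y_\Lambda\in A_\Lambda\}-\mathbf 1\{a\in A_\Lambda\}$. Each summand in $\Delta_q(Q)$ is an average of $f_{A,y}$ over $y\sim Q$. Suppose there are at most $N$ distinct functions $f_{A,y}$ on the masks in the support of $\pi$. Then (F1) gives
$$\mathbb E\sup_Q|\Delta_q(Q)-\bar\Delta(Q)|\le\sqrt{2\log(2N)/n}.$$

**(ii) All tests.** If $\mathcal A_q$ contains every test, then $\bar\Delta=\mathrm{MT}(P,\cdot)$ and $N\le2^K2^{Kq^k}$. This gives the second term of (1).

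**(iii) Tests from small tables.** Let $\mathcal N_m$ be the set of averages of $m$ point masses on $[q]^d$, so $|\mathcal N_m|\le q^{md}$. Let $Q_m$ be the empirical law of $m$ complete draws from an arbitrary $Q$. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{MT}(Q,Q_m)\le\tfrac12\,\mathbb E_\Lambda\sum_a\sqrt{Q_\Lambda(a)/m}\le\delta:=\tfrac12\sqrt{q^k/m}.$$
Hence $\mathcal N_m$ is a $\delta$-net for $\mathrm{MT}$, whatever $\pi$ is.

For each pair $R,R'\in\mathcal N_m$, include in $\mathcal A_q$ the test $A_\Lambda=\{a:R_\Lambda(a)>R'_\Lambda(a)\}$. If $R,R'$ are within $\delta$ of $P,Q$ respectively, this test shows that
$$\bar\Delta(Q)\ge\mathrm{MT}(R,R')-2\delta\ge\mathrm{MT}(P,Q)-4\delta.$$
Since $N\le q^{(2m+1)d}$, we get $\mathbb E\xi_q\le2\sqrt{q^k/m}+C\sqrt{md\log q/n}$. If $s=(dq^k\log q/n)^{1/4}\le1$, the choice $m=\lceil q^k/s^2\rceil$ makes this $O(s)$. Taking the better of the two families proves the lemma.

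**(iv) Estimation.** A minimiser $\hat Q$ of $\Delta_q$ satisfies
$$\mathrm{MT}(P,\hat Q)\le\Delta_q(\hat Q)+\xi_q\le\Delta_q(P)+\xi_q\le2\xi_q.\qquad\square$$

### B.2 Proof of the Lower Bound in Theorem 1

*Proof.* We encode many independent Gaussians in one joint law. Its marginals are correlated with these Gaussians, but the sample carries too little information for an estimator to reproduce the correlation. Constants depend only on $k$.

Restricting to a sub-alphabet changes $\tau(q)$ by a constant factor, so assume that $q$ is a power of two. Identify the alphabet with $\mathbb S=\{\pm1,\dots,\pm q/2\}$.

**(i) Construction.** Let $b=\lfloor d/k\rfloor$, fix an integer $L\in[1,b]$, and set
$$M=L^{k-1},\quad\lambda_q=\Big\lceil\frac{\log_2q}k\Big\rceil,\quad\lambda=\min\{M,\lambda_q\},\quad\nu=2^\lambda,\quad\varepsilon^2=\frac\lambda M.$$
Then $\varepsilon\le1$, $\nu\ge2$ divides $q$, and $\nu^k\le2^kq$.

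Choose disjoint blocks $B_1,\dots,B_k\subseteq[d]$ of size $b$. In each $B_r$ with $r<k$, choose $L$ disjoint groups of size $\lfloor b/L\rfloor$. Draw independent uniform symbols $Z_{r,l}\in\mathbb S$ for $r<k$ and $l\in[L]$. Every coordinate in group $l$ of $B_r$ takes the value $Z_{r,l}$. Call the coordinates in $B_k$ *responses*. All remaining coordinates are constant.

For $j\in B_k$, $s\in[L]^{k-1}$, $a\in\{1,\dots,q/2\}^{k-1}$ and $y\in\mathbb S$, draw independent standard Gaussians $g_{j,s}(a,y)$. Their number is
$$N=bMq^k/2^{k-1}\asymp dMq^k.$$
Extend $g_{j,s}$ to $a\in\mathbb S^{k-1}$ so that it is odd in each entry of $a$. Write $z_s=(z_{1,s_1},\dots,z_{k-1,s_{k-1}})$ and define
$$H_j(z,y)=M^{-1/2}\sum_sg_{j,s}(z_s,y).$$
For fixed $z$, these are independent standard Gaussians as $(j,y)$ varies.

Partition $\mathbb S$ into classes of size $\nu$. Given $Z=z$, each response $j$ independently picks a uniform class and outputs the maximiser of $H_j(z,\cdot)$ in that class. Its conditional density with respect to the uniform law is
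$$w_j(z,y)=\nu\,\mathbf 1\{y\text{ maximises }H_j(z,\cdot)\text{ in its class}\}.$$
For almost every $g$ this defines a law $P_g$ on $\mathbb S^d$. Let $P_0$ be the law obtained with $w_j\equiv1$. We draw $g$ once, and then draw the rows from
$$P=(1-\alpha)P_0+\alpha P_g,\qquad\alpha\in(0,1].$$

**(ii) Every mask carries little information.** We show that for every mask $\Lambda$ of size $k$,
$$\mathbb E_g\,\chi^2\big((P_g)_\Lambda\,\|\,(P_0)_\Lambda\big)\le C_1\varepsilon^2.\tag{4}$$
Let $O$ be the set of indices $(r,l)$ whose groups meet $\Lambda$, and let $U=\Lambda\cap B_k$. The density of $(P_g)_\Lambda$ with respect to $(P_0)_\Lambda$ is
$$h_\Lambda(z_O,y_U)=\mathbb E_Z\Big[\prod_{j\in U}w_j(Z,y_j)\,\Big|\,Z_O=z_O\Big].$$
Let $Z'$ agree with $Z$ on $O$ and be an independent copy elsewhere. Given $Z$ and $Z'$, the pairs $(H_j(Z,y),H_j(Z',y))$ are independent and Gaussian. By oddness, their correlation is $\rho=S/M$, where
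$$S=\prod_{r<k}S_r,\qquad S_r=\sum_{l=1}^L\big(\mathbf 1\{Z_{r,l}=Z'_{r,l}\}-\mathbf 1\{Z_{r,l}=-Z'_{r,l}\}\big).$$
Let $F(v)=\nu\mathbf 1\{v_1=\max_iv_i\}$ on $\mathbb R^\nu$, and let $\Phi(\rho)=\mathbb EF(H)F(H')$ as in (F2). Expanding $h_\Lambda^2$ gives
$$1+\mathbb E_g\chi^2=\mathbb E\,\Phi(\rho)^{|U|}.$$
By (F2), $\Phi^{|U|}$ is a power series with nonnegative coefficients that sum to $\nu^{|U|}\le\nu^k$. Also by (F2), $\Phi(\rho)\le\nu^{2\rho/(1+\rho)}\le\nu^{2\rho}$ for $\rho\ge0$.

Let $m_r\le\min\{k,L\}$ count the indices of $O$ in block $r$. The $S_r$ are independent, with means $m_r$ and variances $v_r=2(L-m_r)/q$. Hence $S_0:=\mathbb ES=\prod_rm_r$ is an integer in $[0,\min\{M,k^k\}]$. Moreover,
$$\operatorname{Var}S=\prod_r(m_r^2+v_r)-\prod_rm_r^2\le CM/q,$$
because every remaining term contains between $1$ and $k-1$ factors $v_r\le 2L/q$. Since $S$ is an integer, $|S|\le(1+S_0)|S-S_0|$ whenever $S\ne S_0$. Therefore
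$$\mathbb E[\rho^2\,\mathbf 1\{S\neq S_0\}]\le C/(qM).$$

Put $\rho_0=S_0/M$. For $m=0,1$ we have $\mathbb E\rho^m=\rho_0^m$. For $m\ge2$, the bound $|\rho|\le1$ gives $\mathbb E\rho^m\le\rho_0^m+C/(qM)$. Summing the power series yields
$$\mathbb E\,\Phi(\rho)^{|U|}\le\nu^{2k\rho_0}+\frac{C\nu^k}{qM}\le2^{2kS_0\varepsilon^2}+\frac{C'}M\le1+C_1\varepsilon^2.$$
This proves (4).

Mixing with $P_0$ multiplies $\chi^2$ by $\alpha^2$. Let $\mathcal D$ denote the sample together with any randomness used by the estimator. Indexing the $N$ Gaussians by $e$, (F3) gives
$$\sum_eI(g_e;\mathcal D)\le C_1n\alpha^2\varepsilon^2.\tag{5}$$

**(iii) Many marginals are correlated with $g$.** Call a mask *transversal* if it consists of one response $j$ and, for each $r<k$, one coordinate from some group $s_r$ of $B_r$. Each type $(j,s)$ has the same number of such masks. There are at least $b(b/2)^{k-1}$ of them, which is a constant fraction of all masks. On a transversal mask, $(P_0)_\Lambda$ is uniform on $\mathbb S^k$.

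Fix a transversal mask of type $(j,s)$, a cell $(a,y)\in\mathbb S^k$, and any $z$ with $z_s=a$. The centred Gaussian $g_{j,s}(a,y)-M^{-1/2}H_j(z,y)$ is uncorrelated with the vector $H_j(z,\cdot)$, and hence independent of it. So
$$\mathbb E_g[g_{j,s}(a,y)\,w_j(z,y)]=M^{-1/2}\,\mathbb E[H_1F(H)]=M^{-1/2}\,\mathbb E\max_{i\le\nu}H_i\ge c_1\varepsilon,$$
where $H$ is standard Gaussian in $\mathbb R^\nu$. Averaging over $z$ gives the same bound with $h_\Lambda(a,y)$ in place of $w_j(z,y)$.

**(iv) No estimator reproduces the correlation.** Choose a transversal mask $\Lambda$ and a cell $(a,y)$ uniformly, independently of $(g,\mathcal D)$. For any estimated tables $\hat Q_\Lambda$, set
$$G=g_{j,s}(a,y),\qquad V=\frac{h_\Lambda(a,y)-1}{\varepsilon},\qquad\hat V=\frac{q^k\hat Q_\Lambda(a,y)-1}{\alpha\varepsilon}.$$
Since $q^kP_\Lambda(a,y)=1+\alpha\varepsilon V$, the risk averaged over $g$ is at least $c\,\alpha\varepsilon\,\mathbb E|V-\hat V|$. Steps (ii) and (iii) give $\mathbb EV^2\le C_1$ and $\mathbb E[VG]\ge c_1$.

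Let $\psi$ clip its argument to $[-\Gamma,\Gamma]$. By the Hölder and Chebyshev inequalities,
$$\mathbb E|VG-\psi(V)\psi(G)|\le\|V\|_2\|G\|_4\,\mathbb P\big(\max\{|V|,|G|\}>\Gamma\big)^{1/4}\le C\Gamma^{-1/2}.$$
Fix $\Gamma=\Gamma(k)$ so large that $\mathbb E[\psi(V)\psi(G)]\ge c_1/2$.

Given the mask and cell, $\hat V$ is a function of $\mathcal D$, and $G=\pm g_e$ for some index $e$. This index is uniform over the $N$ Gaussians. If $g_e$ were independent of $\mathcal D$, the product $\psi(\hat V)\psi(G)$ would have mean zero. Pinsker's inequality, Jensen's inequality and (5) therefore give
$$\big|\mathbb E[\psi(\hat V)\psi(G)]\big|\le\frac{\Gamma^2}N\sum_e\sqrt{2I(g_e;\mathcal D)}\le\Gamma^2\sqrt{2C_1n\alpha^2\varepsilon^2/N}.$$
Take $\alpha^2=\min\{1,c_2N/(n\varepsilon^2)\}$, with $c_2$ small enough that the right side is at most $c_1/4$. Since $\psi$ is 1-Lipschitz and bounded by $\Gamma$,
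$$\Gamma\,\mathbb E|V-\hat V|\ge\mathbb E\big[(\psi(V)-\psi(\hat V))\psi(G)\big]\ge c_1/4.$$
Writing $x=n/(dq^k)$, we conclude that
$$(\mathcal R_q^{\rm cat})^2\gtrsim\alpha^2\varepsilon^2\gtrsim\min\{1,\ \lambda_q/M,\ M/x\}.\tag{6}$$

**(v) Choice of $L$.** Let $L$ be the largest integer in $[1,b]$ with $L^{k-1}\le\max\{1,\sqrt{x\lambda_q}\}$. Then
$$2^{1-k}\min\{b^{k-1},\sqrt{x\lambda_q}\}\le M\le\max\{1,\sqrt{x\lambda_q}\}.$$
Substituting in (6) gives
$$(\mathcal R_q^{\rm cat})^2\gtrsim\min\big\{1,\ d^{k-1}/x,\ \sqrt{\lambda_q/x}\big\}\asymp\tau(q)^2.\qquad\square$$

**Remark.** The logarithm in (1) arises because each response selects the best of about $q^{1/k}$ symbols. Oddness of $g$ prevents lower-order marginals from revealing too much information.

### B.3 Proof of Theorem 2 (Wasserstein Minimax Rate)

*Proof.* Throughout, $q$ ranges over $2,4,8,\dots$.

**(i) Upper bound.** Couple two laws $\mu,\mu'$ on a cube as follows. Match as much mass as possible within each dyadic cell of side $2^{-J}$, then match the remainder within parent cells, and continue upward. After the cells of side $1/q$ are processed, the unmatched mass is $\mathrm{TV}(\mu^{(q)},\mu'^{(q)})$. Mass matched at the next stage moves at most $2/q$. Thus
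$$W_p^p(\mu,\mu')\le2^{-Jp}+2^p\sum_{q\le2^J}q^{-p}\,\mathrm{TV}(\mu^{(q)},\mu'^{(q)}).$$
Compare the output $\hat Q$ of Algorithm 1 with $P$ rounded to the finest grid. As in B.1(iv),
$$\sum_{q\le 2^J}q^{-p}\,\mathrm{MT}(P^{(q)},\hat Q^{(q)})\le2\sum_{q\le 2^J}q^{-p}\xi_q.$$
Lemma 1 and $2^{-Jp}\le1/n\le\tau(2)$ now give (2).

**(ii) Lower bound.** Place the $q$ symbols at the midpoints of $q$ equal intervals. Transport from a grid point to any other cell costs at least $(2q)^{-p}$. Quantising an estimator and applying Theorem 1 gives $\mathcal R_p\gtrsim q^{-p}\tau(q)$ for every $q$.

**(iii) Evaluation.** For uniform masks, $q^{-p}\tau(q)\asymp\min\{f_0,f_1,f_2\}$, where
$$f_0=q^{-p},\qquad f_1=(d^k/n)^{1/2}q^{k/2-p},\qquad f_2=(d\log q/n)^{1/4}q^{k/4-p}.$$
We treat the four cases of (3) in order.

*Case 1.* The term $q=2$ has order $(d/n)^{1/4}$, and so does $\sum_qf_2$.

*Case 2.* The term $q=2$ has order $(d^k/n)^{1/2}$. If $k<2p$, so does $\sum_qf_1$. If $k=2p$, use $f_1$ for $q\le n/d$ and $f_0$ beyond. This costs a factor $O(\log(en/d))$.

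*Case 3.* Choose $q_*$ with $q_*^k\asymp n\ell_1/d^{2k-1}$, so that $\log q_*\asymp\log(en/d^{2k-1})$. At $q_*$,
$$f_1/f_0\asymp(\ell_1/d^{k-1})^{1/2},\qquad f_2/f_0\asymp(\ell_1\log q_*/d^{2k-2})^{1/4}.$$
For either value in the definition of $\ell_1$, this gives $f_1\asymp\min\{f_0,f_2\}\asymp r_n$ at $q_*$. Below $q_*$, the sum of $f_1$ is $O(f_1(q_*))$. Above $q_*$, the sums of $f_0$ and $f_2$ are $O(f_0(q_*))$ and $O(f_2(q_*))$.

*Case 4.* Choose $q_*$ with $q_*^k\asymp n/(d\ell_2)\ge1$, so that $\log q_*\asymp\log(en/d)$. At $q_*$,
$$f_1/f_0\asymp(d^{k-1}/\ell_2)^{1/2},\qquad f_2/f_0\asymp(\log q_*/\ell_2)^{1/4}.$$
Hence $\min\{f_1,f_2\}\asymp f_0\asymp r_n$ at $q_*$. Above $q_*$, the sum of $f_0$ is $O(r_n)$. Below $q_*$, the sequence $\min\{f_1,f_2\}$ increases geometrically if $k>4p$. If $k=4p$, it is nondecreasing and has $O(\log(en/d))$ terms. $\square$

### B.4 Proof of Corollary 1 (Constant Missing Rate)

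*Proof.* **(i) Upper bound.** Replace every mask larger than $k=\lfloor(\theta+\eta/2)d\rfloor$ by the empty mask. This changes the loss by at most $\mathbb P(|\Lambda|>k)\to0$. Theorem 1 bounds the remaining risk by $C(dq^{-\eta d/2}\log q)^{1/4}\to0$.

**(ii) Lower bound.** Let $P$ be the average of point masses at $nd$ independent uniform points of $[q]^d$. Condition on the masks and on the indices and values of the sampled points. The other points remain independent and uniform.

Let $E$ be the set of their projections on a fresh mask $\Lambda$. Then $P_\Lambda(E)\ge1-1/d$, while the conditional mean of $\hat Q_\Lambda(E)$ is at most $nd\,q^{-|\Lambda|}$. With probability tending to one, $|\Lambda|\ge(\theta-\eta/2)d$, and this mean is then at most $dq^{-\eta d/2}\to0$. $\square$

### B.5 Proof of Corollary 2 (Criterion for Consistency)

*Proof.* **(i) Sufficiency.** Let $E=\{i:n\pi_i\ge1\}$. Then $|E|\le d_{\rm eff}$ and $\mathbb P(\Lambda\not\subseteq E)\le d_{\rm eff}/n$. Run Algorithm 1 on the coordinates in $E$, with masks $\Lambda\cap E$, and set all other coordinates to zero. The risk is at most
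$$\frac{d_{\rm eff}}n+C\sum_{j\ge1}2^{-jp}\min\big\{1,(j2^{jk}d_{\rm eff}/n)^{1/4}\big\},$$
which tends to zero by dominated convergence.

**(ii) Necessity.** Let $P=\delta_x$, with $x$ uniform on $\{0,1\}^d$, and put $u_n=\sum_i\pi_i(1-\pi_i)^n$. With probability at least $u_n/k$, a fresh mask contains a coordinate that the sample never observed. Its value is a fair bit independent of the sample, so the conditional expected cost is at least $2^{-p}$. Thus $\mathcal R_p\to0$ forces $u_n\to0$.

Fix $a\ge1$ and let $n\ge2a$. At most $kn/a$ coordinates have $n\pi_i>a$. All others satisfy $(1-\pi_i)^n\ge e^{-2a}$. Hence $d_{\rm eff}/n\le k/a+e^{2a}u_n$. Let $n\to\infty$ and then $a\to\infty$. $\square$

### B.6 Proof of Proposition 1 (Failure of the Empirical Objective)

*Proof.* Put $\phi_n(y)=n^{-1}\sum_t\|y_{\Lambda_t}-X_{t,\Lambda_t}\|_\infty^p$ and $\phi=\mathbb E\phi_n$.

**(i) The objective is nearly linear.** A mask that occurs once has a point mass as its empirical law. All costs lie in $[0,1]$, so $\sup_Q|\widehat{\mathrm{MW}}_p(Q)-\int\phi_n\,dQ|$ is at most the fraction of rows with a repeated mask. This fraction has mean at most $n/\binom dk\to0$.

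Both $\phi_n$ and $\phi$ are $p$-Lipschitz. Applying (F1) on a grid of $m^d$ points gives
$$\mathbb E\|\phi_n-\phi\|_\infty\le2p/m+C\sqrt{d\log m/n},$$
which tends to zero for slowly growing $m$.

**(ii) Its minimiser is far from $P$.** Comparison with the central point mass gives $\mathbb E\int\phi\,d\hat Q\le2^{-p}+o(1)\le\frac12+o(1)$. On the other hand, $\int\phi\,dP=1-2^{-k}\ge\frac34$.

The function $\phi$ is an average over $\Lambda$ of $p$-Lipschitz functions of $y_\Lambda$. Hence $\int\phi\,d(P-\hat Q)\le p\,\mathrm{MW}_1(P,\hat Q)$. The claim follows from $\mathbb E\,\mathrm{MW}_p\ge(\mathbb E\,\mathrm{MW}_1)^p$. $\square$

### B.7 Proof of Theorem 3 (Polynomial-Time Pooling)

*Proof.* Encode a complete row as the unit vector $u=d^{-1/2}\sum_ie_{(i,X_i)}\in\mathbb R^{dq}$. Put $\Sigma=\mathbb Euu^\top$ and $T=\mathbb Eu^{\otimes k}$. The entries of $d^{k/2}T$ with distinct coordinate indices are the required marginal probabilities.

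Order each observed mask at random as $(i_1,\dots,i_k)$, and put $v_r=\sqrt d\,e_{(i_r,X_{i_r})}$. Split the sample into two halves, and let $m=\lceil n^{1/(k+1)}\rceil\le d$.

**(i) Learning a subspace.** Let $\hat\Sigma$ be the mean over the first half of
$$Y=\tfrac{d-1}{2d}(v_1v_2^\top+v_2v_1^\top).$$
The matrix $\Sigma-\mathbb EY$ is diagonal with norm at most $1/d$. Also $\|Y\|\le d/2$ and $\mathbb EY^2\preceq(d/2)I$. By (F4), $\delta=\|\hat\Sigma-\Sigma\|$ satisfies
$$\mathbb E\delta\lesssim\sqrt{d\log(dq)/n}+1/d.$$
Let $\Pi$ project onto the top $m$ eigenvectors of $\hat\Sigma$, and let $\Pi^\perp=I-\Pi$. Since $\operatorname{tr}\Sigma=1$, Weyl's inequality gives $\|\Pi^\perp\Sigma\Pi^\perp\|\le1/m+2\delta$.

**(ii) The subspace captures $T$.** For any scalar random variable $\zeta$, Cauchy–Schwarz gives
$$\|\mathbb E[\zeta\,\Pi^\perp u]\|_2^2\le\|\Pi^\perp\Sigma\Pi^\perp\|\,\mathbb E\zeta^2.$$
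Sum this over the entries $\zeta$ of the unit tensor $u^{\otimes(k-1)}$. It follows that applying $\Pi^\perp$ to one mode of $T$ leaves squared Frobenius norm at most $1/m+2\delta$. Telescoping over the modes gives
$$\|T-\Pi^{\otimes k}T\|_F\le k\sqrt{1/m+2\delta}.$$

**(iii) Estimation inside the subspace.** Let $\gamma=d(d-1)\cdots(d-k+1)/d^k\asymp1$. Let $T^\circ$ be $T$ with every entry that repeats a coordinate index set to zero. Then $\mathbb E[\gamma\,v_1\otimes\dots\otimes v_k]=T^\circ$, and Jensen's inequality gives $\|T-T^\circ\|_F^2\le1-\gamma\le k^2/d$.

Let $\hat T$ be the mean of $\gamma\,\Pi v_1\otimes\dots\otimes\Pi v_k$ over the second half. Given $\Pi$, its expectation is $\Pi^{\otimes k}T^\circ$. Each summand has expected squared norm at most
$$\gamma\,\mathbb E_X\Big(\sum_i\|\Pi e_{(i,X_i)}\|_2^2\Big)^k\le(\operatorname{tr}\Pi)^k=m^k.$$
Combining these bounds and using $m\le d$,
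$$\mathbb E\|\hat T-T\|_F\lesssim\sqrt{m^k/n}+m^{-1/2}+\sqrt{\mathbb E\delta}\lesssim n^{-1/(2k+2)}+(d\log(dq)/n)^{1/4}.$$

**(iv) Conversion to tables.** For each mask, average the tables read from $d^{k/2}\hat T$ over its $k!$ orderings. By Cauchy–Schwarz, the $\ell_1$ error averaged over masks is at most $\gamma^{-1}q^{k/2}\|\hat T-T\|_F$. Replacing each table by a nearest probability vector in $\ell_1$ at most doubles this error. Every step takes time polynomial in $n$ and $(dq)^k$. $\square$
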